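# How Closely Can Drive-Based Agents Meet? Sharp Limits on Recurrent Rendezvous

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson and Reverdy proposed a Motivation Dynamics controller under which agents alternate between visiting designated points and gathering. We determine how accurate the gatherings can be, assuming that the designated points are in convex position and that no motivation starts fully saturated. For every choice of gains, every trajectory eventually stays a positive distance from rendezvous. With a common motivation gain $\sigma$ and value rate $\lambda$, the best recurrent relative error over all trajectories is $\exp(-\Theta(1+\min(\sigma,1)/\lambda))$, with constants depending only on the designated points. The obstruction depends on the strength of the value feedback. When that feedback is weakened, two agents with instantaneous values and a suitable gain meet with error tending to zero, from an open set of initial conditions.

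## 1 Introduction

Picture several park rangers, each responsible for a lookout, who must meet from time to time to hand over equipment. As they walk toward one another, their reason for continuing fades and the unattended lookouts become more pressing. Rangers who keep weighing the two concerns may turn back before they meet. How close do they get, and would more decisive rangers do better? We answer these questions for a team of robots that makes its decisions in this way.

Many rendezvous controllers either bring all agents to one point [5] or can be tuned to make the remaining error small [9]. Recurrent rendezvous also requires the agents to leave again. Thompson and Reverdy [11] approach it through Motivation Dynamics [8, 10], a framework built on a model of honeybee decision making [7]. Each agent blends two navigation fields according to a motivation state. The motivation responds with gain $\sigma$ to two task values, which track the task errors at rate $\lambda$.

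The closest earlier results are those of [11], where the designated points form a regular polygon. Theorems 3.7 and 3.8 there give values of $\sigma$ above which deadlock is unstable. Theorem 3.10 shows, assuming a conjectured attractor, that an error attained on the attractor is nearly attained again. These results leave the size of the error open, and the authors ask what can be said about approximate rendezvous.

The main contribution of this paper is to determine the best recurrent error, up to constant factors in the exponent. We allow any $N\ge2$ designated points in convex position, and any initial state with unsaturated motivations. Theorem 3.6 bounds the error from below along every trajectory, even when the gains differ between agents. Exact recurrent rendezvous is therefore impossible in this setting. For common gains, Theorem 4.2 matches the bound with synchronous trajectories. Increasing $\sigma$ beyond $1$ changes the exponent by at most a constant factor, and in the $\lambda=\infty$ model of [11] a single positive lower bound holds for every $\sigma$.

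The difficulty is *wind-up*. An agent can become so committed to rendezvous that it takes arbitrarily long to change its mind. While the team waits at one agent's designated point, that agent can accumulate commitment, which it then spends waiting at the next point. The visits could grow ever longer, as in the heteroclinic cycles of May and Leonard [6]. Theorem 5.1 shows that this happens in a two-agent example when one coefficient of the controller is lowered. Excluding it for the actual controller is a uniform persistence problem in the sense of [1]. We borrow the method of fluid limits from queueing theory [2], applying it to the log-odds of the motivations while letting the gains vary.

## 2 Preliminaries

Agent $k$ has position $x_k\in\mathbb R^n$, designated point $x_k^*$, motivation $m_k$ and values $v_k\in\mathbb R_+^2$. Let $\bar x$ be the centroid of the agents, $p_k=(1+m_k)/2$ and $c_N=N/(N-1)\le2$. The system of [11] is

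$$
\begin{aligned}
\dot x_k&=p_k(x_k^*-x_k)+(1-p_k)(\bar x-x_k),\\
\dot m_k&=\sigma_k(1-m_k^2)(m_k+3\alpha_k),\\
\dot v_k&=\lambda_k(\varphi_k-v_k),
\end{aligned}\tag{1}
$$

where $S_k=v_{k,1}+v_{k,2}$, $\alpha_k=(v_{k,1}-v_{k,2})/S_k$ and

$$\varphi_{k,1}=\tfrac12\|x_k-x_k^*\|^2,\qquad \varphi_{k,2}=\tfrac{c_N}2\|x_k-\bar x\|^2 .$$

We take $\sigma_k\in(0,\infty)$ and $\lambda_k\in(0,\infty]$, where $\lambda_k=\infty$ means $v_k=\varphi_k$. A *solution* is defined for all $t\ge0$ and has $S_k>0$ and $|m_k(0)|<1$. The last condition excludes agents whose motivation can never change.

Put $m_k=\tanh w_k$ and $u_k=v_{k,2}/S_k\in[0,1]$. Then

$$p_k=\frac1{1+e^{-2w_k}},\qquad \dot w_k=\sigma_k(2p_k+2-6u_k),\qquad |\dot w_k|\le4\sigma_k.\tag{2}$$

The slowest time scale is measured by $\tau=1+\max_k\sigma_k^{-1}+\max_k\lambda_k^{-1}$. We use the rendezvous metric of [11],

$$d(t)=\frac1N\sum_k\|x_k(t)-\bar x(t)\|,$$

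and write $d^*$ for its value when every agent is at its designated point.

### 2.1 Designated Points in Convex Position

We assume throughout that no $x_k^*$ lies in the convex hull of the others. This includes the regular polygons of [11]. Positive constants $c,C$ depend only on the designated points and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

**Lemma 2.1.** *There are vectors $\nu_k$ with $\sum_k\nu_k=0$ and $\nu_k\cdot(x_k^*-x_j^*)>0$ for all $j\ne k$.*

*Proof.* Let $\gamma$ be a standard Gaussian vector, and let $\Omega_k$ be the event that $j=k$ uniquely maximizes $\gamma\cdot x_j^*$. These events have positive probability and form a partition up to a null set. Take $\nu_k=\mathbb E[\gamma1_{\Omega_k}]$. ∎

### 2.2 Coordinates for the Centroid

Let $P=\sum_jp_j$, and define weights by $\dot b_k=(p_k-Pb_k)/N$ with $b_k(0)=0$. Since $\dot{\bar x}=\frac1N\sum_jp_j(x_j^*-\bar x)$, we have

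$$\bar x=b_0\bar x(0)+\sum_{k=1}^Nb_kx_k^*,\qquad b_0=1-\sum_{k=1}^Nb_k=e^{-\int_0^tP/N}.$$

Set $r_k=1-b_k$ and $\ell_k=\frac1N\sum_{j\ne k}p_j$. Then

$$\dot r_k=\ell_kb_k-\frac{p_k}Nr_k=\ell_k-\frac PNr_k,\qquad r_j+r_k\ge1\quad(j\ne k).\tag{3}$$

The next lemma shows that $r_k$ measures the distance from the team to $x_k^*$.

**Lemma 2.2.** *For every solution there are a time $t_*$ and positive functions $Y_k$ satisfying $\dot Y_k=\lambda_k(r_k^2-Y_k)$ such that, for $t\ge t_*$ and all $j,k$,*

$$\nu_k\cdot(x_k^*-\bar x)\asymp\|\bar x-x_k^*\|\asymp r_k,\qquad \|x_j-x_k^*\|\le Cr_k,\qquad S_k\asymp Y_k\le2 .$$

*Here $Y_k=r_k^2$ if $\lambda_k=\infty$. In particular $\varphi_{j,2}\le Cr_k^2$ and $\varphi_{k,1}+\varphi_{k,2}\asymp r_k^2$.*

*Proof.* We first show that at least two agents have $\int_0^\infty p_j=\infty$. If none does, $\bar x$ converges. If only agent $i$ does, $\bar x\to x_i^*$. Either way some $k$ has $\int p_k<\infty$ and $x_k^*\ne\lim\bar x$. Then $x_k-\bar x\to0$, so $u_k\to0$ and $w_k\to+\infty$, a contradiction.

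Since $b_j/b_0\ge\int_0^tp_j/N$, it follows that $b_0=o(r_k)$ for every $k$. Lemma 2.1 now gives the first assertion.

Next, $\frac{d}{dt}(x_j-x_k^*)=-(x_j-x_k^*)+O(\ell_k+r_k)$. By (3), $\ell_k+r_k\le3(\dot r_k+r_k)$ and $r_k\ge e^{-t/2}$. Variation of constants gives the second assertion at late times.

Finally, initialize $Y_k=S_k$ at a time after which $\varphi_{k,1}+\varphi_{k,2}\asymp r_k^2$, and wait until $Y_k\le2$. ∎

From now on all times are at least $t_*$. Write

$$z_k=x_k-\bar x,\qquad q=\sum_jp_jr_j,\qquad \mu_k=\min(r_k^2,Y_k).$$

Equation (1) gives $\|\dot z_k+z_k\|\le Cq$. Together with (3) and Lemma 2.2, this yields

$$\varphi_{k,2}+\tfrac d{dt}\|z_k\|^2\le Cr_kq,\qquad|\dot r_k|\le q,\tag{4}$$

$$\mu_k(t)\ge\mu_k(t_0)\,e^{-\int_{t_0}^tp_k}\qquad(t\ge t_0),\tag{5}$$

$$r_k(t)\ge\tfrac12\min_{[t-1,t]}\ell_k,\qquad Y_k(t)\ge\tfrac12\min_{[t-1/\lambda_k,t]}r_k^2.\tag{6}$$

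We also use the fact that $\dot y=\lambda(f-y)$ implies $\int_{t_0}^{t_1}|y|\le\int_{t_0}^{t_1}|f|+|y(t_0)|/\lambda$.

## 3 The General Case

### 3.1 Wind-Up

When only one agent is drawn to its designated point, the others acquire little new rendezvous value. To state this, fix $t_0$ and split $u_k=u_k^{\rm old}+u_k^{\rm new}$, where

$$u_k^{\rm old}(t)=v_{k,2}(t_0)e^{-\lambda_k(t-t_0)}/S_k(t)\le u_k(t_0).$$

Both parts are nonnegative, and $u_k^{\rm old}=0$ if $\lambda_k=\infty$.

**Lemma 3.1.** *Let $i\ne k$, and suppose that $p_l\le\delta$ on $I=[t_0,t_1]$ for every $l\ne i$. Then $\int_Iv_{k,2}\le C\tau+C\delta|I|$, and*

$$\int_Iu_k^{\rm new}\le C\delta|I|+C\ln\frac{CY_k(t_1)}{\mu_k(t_0)},\tag{7}$$

$$\int_Iu_k^{\rm new}\le C(\delta+\lambda_k)|I|+C\ln\frac{CY_k(t_1)}{Y_k(t_0)}.\tag{8}$$

*Proof.* Let $Q=r_k^2+r_kb_i$. Since $b_i\le r_k$, we have $Q\asymp r_k^2$. By (3) and $b_k+r_k=1$,

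$$\dot r_k\ge\ell_kb_k-\delta r_k,\qquad\dot b_i\ge\frac{p_ir_i}N-\delta r_k,\qquad \frac qN\le\frac{p_ir_i}N+\ell_kb_k+\delta r_k.$$

Hence $r_kq/N\le\dot Q+5\delta r_k^2$. For a large constant $C_1$, (4) shows that $E=C_1Q-\|z_k\|^2$ satisfies

$$E\asymp r_k^2,\qquad\varphi_{k,2}\le\dot E+C\delta E.$$

Integration gives the first assertion.

Let $\dot H=\lambda_k(E-H)$ with $H(t_0)=\min(E(t_0),Y_k(t_0))$, or let $H=E$ if $\lambda_k=\infty$. Then $H\le CY_k$ and $H(t_0)\asymp\mu_k(t_0)$. For finite $\lambda_k$,

$$0\le S_ku_k^{\rm new}=\lambda_k\int_{t_0}^te^{-\lambda_k(t-t')}\varphi_{k,2}\,dt'\le\dot H+C\delta H-\dot H(t_0)e^{-\lambda_k(t-t_0)} .$$

As $\dot H(t_0)\ge0$, we get $u_k^{\rm new}\le C(\dot H/H+C\delta)$, which also holds for $\lambda_k=\infty$. This proves (7). For (8), take $H(t_0)=Y_k(t_0)$ instead. The last term in the display then contributes at most $\lambda_kH$. ∎

We now examine solutions on time scales much longer than $\tau$.

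**Definition 3.2.** Consider a sequence of solutions, each with its own gains and with time shifted so that $t_*\le0$, and numbers $M$ with $M/\tau\to\infty$. We suppress the sequence index. By (2), along a subsequence,

$$\sigma_k\to\sigma_k^\circ\in[0,\infty],\qquad\lambda_k\to\lambda_k^\circ\in[0,\infty],\qquad \frac{w_k(Ms)}{\sigma_kM}\to\omega_k(s)\quad(s\ge0).$$

The last limit means that the initial values converge in $[-\infty,\infty]$ and the increments converge locally uniformly. The derivative $\omega_k'$ refers to these increments. We call $\omega$ a *fluid limit*.

Since $\sigma_kM\to\infty$, we have $p_k\to0$ locally uniformly where $\omega_k<0$, and $p_k\to1$ where $\omega_k>0$. We say that agent $k$ *hosts* on an interval $J$ if $\int_{MJ}r_k^2=o(M)$.

**Lemma 3.3.** *Let $J=[s_0,s_1]$, with $s_0<s_1<s_2\le\infty$.*

*(i) If $k$ hosts on $J$, then $\omega_j(s_0)<0$ for every $j\ne k$.*

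*(ii) Let $i\ne k$, and suppose that $\omega_l<0$ on $[s_0,s_2)$ for every $l\ne i$. If $k$ does not host on $J$, then $\omega_k'=2$ on $(s_1,s_2)$. Moreover, along a subsequence there are times $t_0\in MJ$ with $\liminf\mu_k(t_0)>0$.*

*Proof.* Unmarked integrals are over $MJ$.

(i) Since $\ell_k\le\dot r_k+r_k$, we have $\int p_j=o(M)$, so $\omega_j\le0$ on $J$. Since $\varphi_{j,2}\le Cr_k^2$ and $r_j\ge1-r_k$, both $\int v_{j,2}$ and $\int|Y_j-1|$ are $o(M)$. Thus $\int u_j=o(M)$ and $\omega_j'=2$ on $J$. The assertion follows.

(ii) Along a subsequence, $M^{-1}\int r_k^2$ is bounded away from zero. The equation for $Y_k$ gives $\int Y_k=\int r_k^2+O(\tau)$ and $\int r_k^2Y_k=\int Y_k^2+O(\tau)$. Hence $\mu_k\ge r_k^2Y_k/2$ is bounded away from zero on a fixed fraction of $MJ$.

By Lemma 3.1, $\int v_{k,2}=o(M)$. We can therefore choose $t_0$ in that fraction with $u_k(t_0)\to0$. Then (7) gives $\int_{t_0}^{Ms}u_k=o(M)$ for each $s\in(s_1,s_2)$, and (2) gives $\omega_k'=2$. ∎

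Thus the guests lose their commitment at rate $2$. The key fact is that a former guest, once it takes over, gains commitment at a strictly smaller average rate.

**Lemma 3.4.** *After a shift of the time origin, suppose that for some $\eta,T>0$:*

1. *$\omega_j(s)=2s$ on $[-\eta,0]$, and $\mu_j\ge e^{-o(M)}$ uniformly on $[-\eta M,0]$;*
2. *$\omega_k<0$ and $\omega_k'=2$ on $[0,T)$ for every $k\ne j$.*

*Then $\omega_j(T)\ge-2\theta T$, where $\theta\in[0,1)$ depends only on the designated points and $\lambda_j^\circ$.*

The proof is in Appendix A. It leads to our first result.

**Theorem 3.5.** *Let $-\Delta(t)$ be the second largest of the numbers $w_k(t)/\sigma_k$. Every solution satisfies $\limsup_{t\to\infty}\Delta(t)\le C\tau$.*

*Proof.* We claim that there is a constant $L$, depending only on the designated points, with the following property. Whenever $\Delta(t)=M\ge L\tau$ and $t\ge t_*$, the function $\Delta$ falls to $M/2$ within time $LM$. Since $\Delta$ is $4$-Lipschitz, the claim implies that eventually $\Delta\le(L+4L^2)\tau$.

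If the claim fails for every $L$, we obtain a fluid limit whose second largest component equals $-1$ at $s=0$ and is at most $-1/2$ for all $s\ge0$.

Some component is nonnegative at some time $s_1$. Otherwise, take two agents with $\omega_k(0)\ge-1$. By (3) they cannot both host on $[0,1]$, so by Lemma 3.3(ii) one of them rises at rate $2$ forever, which is absurd.

Suppose inductively that $\omega_{j_n}(s_n)\ge0$. All other components are then at most $-1/2$. By Lemma 3.3(i), no other agent hosts on an interval starting at $s_n$. By Lemma 3.3(ii), all other components rise at rate $2$ until one of them, say $\omega_{j_{n+1}}$, reaches zero at a time $s_{n+1}$. At least one of them is finite, so

$$\tfrac14\le T_n:=s_{n+1}-s_n<\infty.$$

For $n\ge2$, agent $j_n$ was a guest on $(s_{n-1},s_n)$. Lemma 3.3(ii) and (5) verify the first hypothesis of Lemma 3.4 at $s_n$, with $\eta=1/8$, along a subsequence. Therefore $\omega_{j_n}(s_{n+1})\ge-2\theta T_n$, where we take the largest $\theta$ over the agents. This component then rises at rate $2$, so $T_{n+1}\le\theta T_n$. This contradicts $T_n\ge1/4$. ∎

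### 3.2 The Rendezvous Error

**Theorem 3.6.** *Let the designated points be in convex position, and let $\sigma_{\max}=\max_k\sigma_k$. For all gains, every solution of (1) satisfies*

$$\liminf_{t\to\infty}d(t)\ \ge\ d^*\exp\big(-C\min(1,\sigma_{\max})\,\tau\big),$$

*where $C$ depends only on the designated points.*

*Proof.* Let $D=\sum_k\nu_k\cdot x_k$. Since $\sum_k\nu_k=0$, we have $D\le Cd$. By Lemma 2.2,

$$\dot D=-D+\sum_kp_k\,\nu_k\cdot(x_k^*-\bar x)\ge-D+cq.\tag{9}$$

By Theorem 3.5, at every late time two agents have $w_k\ge-C\sigma_k\tau$. By (3), one of them has $r_k\ge1/2$. Thus $q\ge\frac14e^{-C\sigma_{\max}\tau}$, and (9) gives $\liminf d\ge ce^{-C\sigma_{\max}\tau}$.

We next show that $\int_Iq\ge1/4$ on every late interval $I=[t_0,t_0+L\tau]$, for a large constant $L$. Suppose not, and take the agent $k$ just described at time $t_0$. By (4), $r_k\ge1/4$ on $I$, so $\int_Ip_k\le1$. Also $\int_I\varphi_{k,2}\le C$ by (4), so $\int_Iv_{k,2}\le C\tau$. By (6), $S_k\ge c$ on $[t_0+\tau,t_0+L\tau]$, so $\int_Iu_k\le C\tau$. Equation (2) now gives

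$$w_k(t)/\sigma_k\ge2(t-t_0)-C\tau\qquad(t\in I),$$

with $C$ independent of $L$. For large $L$ this contradicts $\int_Ip_k\le1$.

Hence (9) also gives $\liminf d\ge ce^{-L\tau}$. Take the better of the two bounds. The prefactor can be absorbed because $\min(1,\sigma_{\max})\tau\ge1$. ∎

## 4 The Synchronous Case

Now let $\sigma_k=\sigma$ and $\lambda_k=\lambda$ for all $k$, and put

$$\kappa=\frac{\min(\sigma,1)}{\lambda},\qquad d_{\min}(\sigma,\lambda)=\inf_{\text{solutions}}\ \liminf_{t\to\infty}\frac{d(t)}{d^*}.$$

The symmetric subspace of [11] has a counterpart for every configuration considered here, because $\alpha_k$ is unchanged when $v_k$ is scaled. Place the origin at the centroid of the designated points. The states $x_k=yx_k^*$, $w_k=w$, $v_k=\frac12\|x_k^*\|^2(V_1,V_2)$ form an invariant set, on which

$$\dot y=p-y,\qquad\dot V_1=\lambda((1-y)^2-V_1),\qquad\dot V_2=\lambda(c_Ny^2-V_2).$$

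The conditions $y\in[0,1]$ and $V_1+V_2\in[\frac12,2]$ are preserved. Under them $d=yd^*$, and

$$\dot u=\lambda\chi(t)\,(\hat u(y)-u),\qquad\tfrac14\le\chi\le4,\qquad\hat u(y)=\frac{c_Ny^2}{(1-y)^2+c_Ny^2}.$$

Note that $\hat u\le1/5$ for $y\le1/4$, and $\hat u\ge4/5$ for $y\ge3/4$.

**Lemma 4.1.** *Let $\kappa\ge1600$, and start such a solution with $w=0$ and $u\ge3/5$. Then $y$ and $1-y$ each take a value at most $2e^{-\kappa/300}$ in every time interval of length $240/\lambda$.*

*Proof.* Until time $h=1/(80\lambda)$ we have $u\ge0.55$. Hence $\dot w\le-0.3\sigma$ and $p\le e^{-0.6\sigma t}$. It follows that

$$\max(p(h),y(h))\le e^{-h/2}+e^{-0.3\sigma h}\le2e^{-\kappa/300}<1/8.$$

Afterwards, as long as $p\le1/4$, we have $y\le1/4$ and $\hat u\le1/5$. If this lasts for time $12/\lambda$, then $w\ge-52\sigma/\lambda$, and from then on $u\le1/4$ and $\dot w\ge\sigma/2$. So $p$ reaches $1/4$ by time $h+116/\lambda$.

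When $p$ first returns to $1/8$ we have $\dot w\ge0$, which forces $u\le3/8$. This bound persists until $p=1/4$. For a further time $1/(160\lambda)\ge10/\sigma$ we have $u\le2/5$ and $\dot w\ge\sigma/10$. Thus, before time $120/\lambda$, the solution reaches $w=0$ with $u\le2/5$.

The substitution $(y,p,u,w)\mapsto(1-y,1-p,1-u,-w)$ preserves every property used above, so the argument repeats indefinitely. ∎

**Theorem 4.2.** *For designated points in convex position, and all common gains $\sigma\in(0,\infty)$ and $\lambda\in(0,\infty]$,*

$$e^{-C(1+\kappa)}\le d_{\min}(\sigma,\lambda)\le e^{-c(1+\kappa)} .$$

*Proof.* The lower bound follows from Theorem 3.6, since $\min(1,\sigma)\tau\le2+\kappa$. For $\kappa\ge1600$ the upper bound follows from Lemma 4.1. For smaller $\kappa$, use the synchronous equilibrium $p=y$, $3\hat u(y)=1+y$. This equation has a root in $(0,1/2)$, so $d_{\min}\le1/2$. ∎

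For a small relative error $\varepsilon$ to recur, it is therefore necessary that $\lambda\le C\min(\sigma,1)/\ln(1/\varepsilon)$. The same inequality with a smaller constant suffices along the trajectories of Lemma 4.1.

## 5 Weak Value Feedback

One might expect Theorem 3.6 to follow from the form of (1) alone, since agents that have met have no reason to stay together. The following example shows that it does not.

**Theorem 5.1.** *Replace $3\alpha_k$ in (1) by $(1+\epsilon)\alpha_k$. Take two agents on a line, with $x_1^*=0$, $x_2^*=1$, $\lambda=\infty$ and $\sigma=\epsilon^{-3/2}$. For every sufficiently small $\epsilon>0$, there is a nonempty open set of initial conditions for which $(x_1(t),x_2(t))$ accumulates at both $(0,0)$ and $(1,1)$ as $t\to\infty$. In particular, $\liminf d(t)=0$.*

*Proof.* The region $0<x_1<x_2<1$ is forward invariant. Call a state in it a *handover to agent 1 of depth $M$* if

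$$w_2=-M,\qquad-\sqrt M\le w_1\le0,\qquad|\bar x-x_1^*|\ge\tfrac12 .$$

Define handovers to agent 2 symmetrically. By Lemma B.1, a sufficiently deep handover to one agent is followed by a handover to the other of at least twice the depth. At that moment both agents are within $o(1)$ of the first agent's designated point. Now iterate, starting in the interior of the set of sufficiently deep handovers. ∎

## 6 Discussion

For designated points in convex position, the controller of [11] can deliver only approximate recurrent rendezvous. With common gains, the best error is governed by $\min(\sigma,1)/\lambda$. The deadlock-breaking bound $\hat\sigma$ of [11] exceeds $1$, so throughout the regime $\sigma>\hat\sigma$ the best error is $\exp(-\Theta(1+1/\lambda))$. In the terms of the opening example, the rangers must revise their priorities slowly if they are to meet closely.

Several questions remain. First, the constant in Theorem 3.6 comes from a compactness argument, and we do not know its dependence on $N$, even for regular polygons. Second, our proof does not cover designated points inside the convex hull of the others. Third, Theorem 4.2 concerns the best trajectory and makes no stability claim, so typical trajectories may do worse. Finally, it would be interesting to determine exactly which feedback coefficients permit the behavior of Theorem 5.1. The stability theory of heteroclinic cycles [3, 4] is a natural starting point.

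## Appendix A: Wind-Up of the Host

In this appendix we prove Lemma 3.4. We drop the index $j$, so that $v_1,v_2,\varphi_1,\varphi_2$ are the values and task errors of agent $j$. We call the other agents guests. We may assume $\omega(T)<0$. Let $a\in[0,T)$ be the last zero of $\omega$ before $T$. On compact subintervals of $(a,T)$, Lemma 3.1 applies to agent $j$ with $\delta\to0$.

### A.1 The $\lambda\to0$ Limit

Suppose $\lambda^\circ=0$. We derive a contradiction, so that $\theta=0$ works.

By the first hypothesis, the nonnegative functions $u$ and $\lambda r^2/Y=\lambda+\frac d{dt}\ln Y$ have integrals $o(M)$ over $[-\eta M,0]$. Choose $t_-\le0$, with $t_-=o(M)$, at which both tend to zero.

We have $q\le pr+N\ell$ and $\frac d{dt}r^2\le2r\ell-2pr^2/N$. By (4), for a suitable constant $C_2$ the function $F=\|z\|^2+C_2r^2\asymp r^2$ satisfies

$$\varphi_2\le-\dot F+Cr\ell.$$

Fix $s_0\in(a,T)$, and put $t_0=Ms_0$ and $\ell^*=\max_{[t_-,t_0]}\ell$. Integration by parts and the Cauchy–Schwarz inequality give

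$$
\begin{aligned}
v_2(t_0)&\le e^{-\lambda(t_0-t_-)}\big(v_2(t_-)+\lambda F(t_-)\big)+C\lambda Y(t_0)+C\ell^*\sqrt{Y(t_0)}\\
&\le o(1)\,Y(t_0)+C\ell^*\sqrt{Y(t_0)}.
\end{aligned}
$$

Here we used that $e^{\lambda t}Y(t)$ is nondecreasing. The same fact gives

$$u^{\rm old}(t)\le o(1)+C\ell^*/\sqrt{Y(t)}.$$

Let $t/M$ range over a compact subset of $(s_0,T)$. Each guest has $\omega_k'=2$ and $\sigma_kM\to\infty$, so $\min_{[t-\tau,t]}p_k\big/\max_{[t_-,t_0]}p_k\to\infty$. By (6), $\sqrt{Y(t)}/\ell^*\to\infty$. Thus $u^{\rm old}\to0$.

Finally, $\ln(1/Y(t_0))\le\lambda t_0+\ln(1/Y(0))=o(M)$, so (8) gives $\int u^{\rm new}=o(M)$. Hence $\omega'=2$ on $(a,T)$, which contradicts $\omega(T)<0=\omega(a)$.

### A.2 The Case of $\lambda$ Bounded Away from Zero

Suppose $\lambda^\circ\in(0,\infty]$. We prove

$$-\omega(T)\le Ka,\qquad-\omega(T)\le2T-a,\qquad\text{where }K=6(C+1/\lambda^\circ).\tag{10}$$

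Together these give the lemma with $\theta=K/(K+1)$.

By (5), $\mu\ge e^{-aM-o(M)}$ on $[0,MT]$. On any interval $[t_0,t_1]=MJ$ with $J\subset(a,T)$ compact, (7) gives $\int u^{\rm new}\le CaM+o(M)$. Also

$$u^{\rm old}\le\min\big(1,e^{aM+o(M)-\lambda(t-t_0)}\big),$$

so $\int u^{\rm old}\le aM/\lambda^\circ+o(M)$. The first inequality in (10) follows from (2).

For the second inequality we find the exponential sizes of $r$ and $Y$, and then bound $\omega'$ in two regimes.

**Exponential sizes.** Pass to a subsequence along which, locally uniformly on $[0,T)$,

$$\frac1{NM}\int_0^{Ms}p\to A(s),\qquad-\frac1M\ln p_k(Ms)\to G_k(s)\quad(k\ne j).$$

By the second hypothesis, each $G_k$ is either identically $+\infty$ or nonnegative and affine with slope $-4\sigma_k^\circ$. Thus $G=\min_kG_k$ is concave and nonincreasing, or identically $+\infty$. On $[a,T)$ the function $A$ is constant and at most $a/2$.

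By (3),

$$r(0)e^{-\int_0^tp/N}\le r(t)\le e^{-\int_0^tp/N}+\int_0^t\ell .$$

Combining this with (6), we obtain

$$-\tfrac1M\ln r(Ms)\to R(s):=\min(A(s),G(s)).$$

If $\lambda^\circ<\infty$, variation of constants for $Y$ gives

$$\tfrac1M\ln\frac{Y}{r^2}(Ms)\to f(s):=\Psi(s)-\min_{[0,s]}\Psi,\qquad\Psi(s)=2R(s)-\lambda^\circ s .$$

If $\lambda^\circ=\infty$, the limit is $f=0$. These limits are locally uniform on $(0,T)$. For finite $\lambda^\circ$, $\Psi$ is strictly decreasing on $[a,T)$. In either case there is therefore an $a_1\in[a,T]$ with $f>0$ on $[a,a_1)$ and $f=0$ on $[a_1,T)$.

**The interval $(a,a_1)$.** Suppose $a_1>a$, and let $a_0\in[0,a)$ be the last zero of $f$ before $a$. On compact subsets of $(a_0,a_1)$, the derivative $|\dot u|\le C\lambda r^2/Y$ is exponentially small in $M$. Along a subsequence, $u$ therefore tends to a constant $u_0$ there.

We claim $u_0\le2/3$. Otherwise (2) gives $\omega'\le4-6u_0<0$ on $(a_0,a)$, so $\omega(a_0)>0$. Then $a_0>0$ and $p\to1$ near $a_0$. Consequently $A$ is affine and $\Psi$ is concave near $a_0$. But the definition of $a_0$ gives $\Psi\ge\Psi(a_0)$ to its left and $\Psi>\Psi(a_0)$ just to its right, which contradicts concavity.

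Hence $\omega'=2-6u_0\ge-2$ on $(a,a_1)$.

**The interval $(a_1,T)$.** Apart from finitely many points, this interval is a union of open intervals $J$ on which $R$ is affine, with slope $-g\le0$. We claim that $\omega'\ge-2$ on $J$ whenever $g\le1$.

If $g=0$, then $r^2$ and $Y$ both equal $e^{-2RM+o(M)}$, with $R$ constant. On compact subintervals, (7) gives $\int u^{\rm new}=o(M)$, and $u^{\rm old}\le\min(1,e^{o(M)-\lambda(t-t_0)})$. Thus $\omega'=2$.

If $0<g\le1$, then $R=G>0$ on $J$, so $r\to0$ locally uniformly. Every guest then has $\varphi_{k,2}\to0$ and $r_k\to1$, and hence $u_k\to0$. Let $\mathcal K$ be the set of guests with $G_k=R$ on $J$. The remaining guests have $G_k>R$ throughout $J$ and contribute negligibly. For $k\in\mathcal K$, (2) gives $\dot p_k/p_k\to4\sigma_k^\circ=g$. Put

$$W=\frac1N\sum_{k\in\mathcal K}p_k(x_k^*-x_j^*).$$

By Lemma 2.1, $\|W\|\asymp\sum_{k\in\mathcal K}p_k=e^{-RM+o(M)}$. The vectors $\xi=\bar x-x_j^*$ and $\zeta=x_j-x_j^*$ satisfy

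$$\dot\xi=W+o(\|W\|)-\tfrac PN\xi,\qquad\dot\zeta=-\zeta+(1-p)\xi,\qquad P\to0.$$

Apply variation of constants from an earlier point of $J$, where $\xi$ and $\zeta$ are exponentially smaller. This gives

$$\xi=\frac Wg+o(\|W\|),\qquad\zeta=\frac W{g(1+g)}+o(\|W\|).$$

Therefore $\varphi_2/\varphi_1=c_N\|\zeta-\xi\|^2/\|\zeta\|^2\to c_Ng^2\le2$. Since $Y$ grows exponentially on $J$, the values inherited from an earlier point of $J$ are $o(S)$. Thus $v_2\le2v_1+o(S)$, so $u\le2/3+o(1)$ and $\omega'\ge-2$, as claimed.

On the intervals with $g>1$ we still have $\omega'\ge-4$. Their total length is at most $R(a)\le a/2$, because $R$ is nonnegative and nonincreasing on $[a,T)$. Altogether,

$$-\omega(T)\le2(T-a)+2\cdot\frac a2=2T-a .$$

This proves (10) and Lemma 3.4. ∎

## Appendix B: Handovers Under Weak Feedback

In this appendix we work with the system of Theorem 5.1. Asymptotic notation refers to $M\to\infty$ with $\epsilon$ small and fixed, uniformly over handovers of depth $M$.

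**Lemma B.1.** *For large $M$, a handover to agent 1 of depth $M$ is followed by a handover to agent 2 of depth at least $2M$, at which $x_1,x_2=o(1)$.*

*Proof.* Here we put $r_1=\bar x$, $r_2=1-\bar x$, $y_k=d/r_k\in(0,1)$ and $\rho_k=p_{3-k}r_{3-k}/(2r_k)$. Direct computation gives

$$\tfrac d{dt}\ln r_k=\rho_k-\tfrac{p_k}2,\qquad\dot y_k=-y_k+\tfrac{p_k}2(1+y_k)+\rho_k(1-y_k)\le-y_k+p_k+\rho_k,$$

$$\dot w_k=\sigma\big(2p_k+\epsilon-2(1+\epsilon)u_k\big),\qquad u_k=\frac{2y_k^2}{(1-y_k)^2+2y_k^2}\le3y_k^2 .$$

Let $g=2\sigma\epsilon=2/\sqrt\epsilon$, and let $T$ be the first time at which $w_2=-\sqrt M$.

**Step 1: the guest unwinds.** Up to time $\min(T,2M/(\sigma\epsilon))$ we have $\int p_2=o(1)$. Since $\dot r_2\ge p_1/2-r_2$, we have $r_2(1)\ge e^{-O(\sqrt M)}$. Hence $\int_1^t\rho_2=O(\sqrt M)$, and so $\int_0^tu_2\le3\int_0^ty_2=O(\sqrt M)$. It follows that $w_2(t)=-M+\sigma\epsilon t+O(\sqrt M)$. Therefore

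$$T=\frac M{\sigma\epsilon}+O(\sqrt M),\qquad p_2(t)=e^{-g(T-t)+o(M)}\quad\text{on }[0,T].$$

**Step 2: the host draws the team in.** We show that $\int_0^{T/2}p_1\ge c_0T$, with $c_0\in(0,1)$ independent of $\epsilon$. On $[0,T/2]$ we have $r_1\ge e^{-t/2}/2$, so $\rho_1\to0$ uniformly. Drop the index $1$, set $\delta=1/200$, and note that $\dot w\ge\sigma(2p+\epsilon-9y^2)$.

Suppose that $y\le\delta$ and $p\ge\delta/2$ at some time. For the next $\delta$ units of time, $y\le3\delta$ and $\dot w\ge\sigma\delta/2$, so $w$ reaches at least $\sigma\delta^2/4$. While $w\ge\sigma\delta^2/8$, we have $\dot w\ge\sigma(2p-2-\epsilon)\ge-2\sigma\epsilon$. Thus $p\ge1/2$ for a further time $\delta^2/(16\epsilon)$. Call this a *burst*.

On an interval $I$ where $p<\delta/2$, the inequality $\frac d{dt}y^2\le-y^2+2p^2+2\rho^2$ shows that the increment of $w$ is at least $\sigma(\epsilon|I|/2-9)$. Apart from an initial one of length $O(\sqrt M)$, maximal such intervals therefore last at most $18/\epsilon$. They also preserve the condition $y\le\delta$.

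Consider any later window of length $20/\epsilon$. If $y>\delta$ throughout its first $1/\epsilon$ units, then $\int p\ge\delta/(2\epsilon)$ there. Otherwise the window contains a burst. Summing over windows proves the claim.

**Step 3: the host winds up.** On $[T/2,T]$,

$$r_1(t)\le e^{-c_0T/2}+\tfrac12\int_0^tp_2=o(1).\tag{11}$$

Hence $y_2\to0$ and $\dot p_2/p_2\to g$ uniformly there. On the final interval $[T-c_0T/(4g),T]$, Step 1 and (11) give $r_1\le(1+o(1))p_2/(2g)$, so $\rho_1\ge g-o(1)$. After the first $\sqrt M$ units of this interval, the equation for $y_1$ gives $(1-y_1)/y_1\le1/g+o(1)$. Thus $1-u_1\le\epsilon/8+o(1)$, and

$$\dot w_1\le\sigma(2p_1-2-\epsilon/2).\tag{12}$$

Moreover, $w_1\le O(1)$ throughout $[0,T]$. Indeed, $\frac d{dt}(1-y_1)\le-\frac12(1-y_1)+(1-p_1)$. After a bounded time with $1-p_1\le\epsilon/10$, we therefore have $1-y_1\le0.3\epsilon$, and then $\dot w_1<0$.

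By (12), $w_1$ becomes negative within bounded time and then decreases at rate at least $\sigma$. Consequently, for small $\epsilon$,

$$-w_1(T)\ge\frac{\sigma c_0T}{4g}-o(M)=\frac{c_0}{8\sqrt\epsilon}M-o(M)\ge2M .$$

Together with $w_2(T)=-\sqrt M$ and (11), this is the required handover. ∎
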